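\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbf P}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cH}{{\mathcal H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof for Multi-Class AdaBoost]{\bf A Short Proof for
Multi-Class AdaBoost under Iterative Weak Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the convergence theorem of \citet{CL21} for a
multi-class boosting algorithm that discards labels in successive epochs.
One application of Bernoulli's inequality shows that the score of the correct
label grows linearly at every observation. The proof uses neither derivatives
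nor estimates of failure probabilities, and it yields more: once the length of
an epoch exceeds an explicit threshold, the final hypothesis makes no mistake.
The original theorem also bounds the number of epochs by the number of
observations. We prove this bound under a closure property which the original
argument uses tacitly, and show by example that it is false without such an
assumption.
\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

With two labels, AdaBoost turns classifiers that barely beat a random guess
into an accurate one, and the proof is brief (\citealp{SF12}). With more
labels, beating a random guess is not enough. The SAMME algorithm of
\citet{ZZRH09} keeps the form of AdaBoost, but \citet{MS13} showed that its
weak learnability condition does not ensure an accurate final hypothesis.

\citet{CL21} proposed a remedy.\footnote{All references and comparisons are to
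the arXiv version of January 2021. We have not consulted the later conference
version, written with Cheng Ding.} They ask for an advantage over a random
guess on every subset of the labels, and run a variant of SAMME in epochs, each
of which discards some labels with negative scores. Their main theorem says
that the probability of a mistake decays exponentially in the length of an
epoch. Their proof writes the normalizing constant of the weights as a sum of
fractional powers of the error rate and its complement. A separate lemma shows
that this function is strictly concave, and computes its value and its
derivative at the error rate of a random guess. The lemma gives a tail bound
for each epoch, and the tail bounds are then combined across epochs.

This paper replaces these steps by one estimate. Suppose that $m$ labels remain
and that the current weak hypothesis has error rate $\epsilon$. Bernoulli's
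inequality shows in a line that the normalizing constant satisfies
\begin{equation}
Z\le 1-\left(\sqrt{1-\epsilon}-\sqrt{\frac{\epsilon}{m-1}}\right)^{2}.
\label{eq: square}
\end{equation}
The square vanishes exactly at the error rate of a random guess, so there is no
function left to study. Because no normalized weight exceeds one,
\eqref{eq: square} bounds the score of the correct label from below at all
observations at once. A long enough epoch therefore never discards a correct
label, and there are no probabilities to combine. The algorithm, including its
step size, is left unchanged.

The ingredients have a history. Inequality \eqref{eq: square} is an instance of
the estimate of \citet{CSS02}, by which a step of size
$\frac12\log(W^+/W^-)$ lowers an exponential loss by at least
$(\sqrt{W^+}-\sqrt{W^-})^2$. Our observation is that the step of \citet{CL21},
multiplied by $m-1$, has exactly this form, with $W^+=1-\epsilon$ and
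$W^-=\epsilon/(m-1)$. We prove the inequality directly. Unrolling the weights,
and reaching zero error on a finite sample, are standard for AdaBoost
(\citealp{SF12}). \citet[Lemma 1]{BDMM23} obtain a closely related guarantee at
every observation for a different elimination algorithm, which uses the Hedge
rule with a preset step size and unweighted votes. From \citet{CL21} we keep
the remark that the scores sum to zero, and the idea behind the bound on the
number of epochs.

Section \ref{Preliminaries} fixes the assumptions. Section \ref{Algorithm}
recalls the algorithm and states the theorem. Section \ref{Number of Epochs}
explains why one clause of the original statement needs a qualification.
Section \ref{Conclusion} closes with a remark on the method. The proofs are in
the appendices.

\section{Preliminaries}
\label{Preliminaries}

\subsection{Basics}

The set of observations $\cP$ is finite and non-empty. The set of labels is
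$A=\{1,\ldots,\abs{A}\}$, with $\abs{A}\ge 2$. We wish to recover a labeling
$y:\cP\to A$ from a class $\cH$ of maps $\cP\to A$, called weak hypotheses.
For $B\subset A$, write
\[
\cH_B=\{h\in\cH \mid h(\cP)\subset B\}.
\]
We write $\Prob_d$ for probability under a distribution $d$ on $\cP$, and
${\mathbb I}$ for an indicator.

\subsection{Iterative Weak Learnability}

\begin{definition} \label{def: IWL}
$\cH$ is iteratively weakly learnable with edge $\gamma>0$ if, for every
$B\subset A$ with $\abs{B}\ge 2$, every $z:\cP\to B$ and every distribution $d$
on $\cP$, some $h\in\cH_B$ satisfies
\[
\Prob_d\left(h(p)=z(p)\right)\ge\frac{1}{\abs{B}}+\gamma .
\]
\end{definition}

\citet{CL21} write the inequality as
$2\Prob_d(h(p)=z(p))-1\ge (2-\abs{B})/\abs{B}+\rho_B$ with $\rho_B>0$. As $A$
has finitely many subsets, the two forms are equivalent: take
$\gamma=\frac12\min_B\rho_B$.

\subsection{Substitution of Labels}

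The next property is needed only to compare the number of epochs with
$\abs{\cP}$.

\begin{definition} \label{def: substitution}
$\cH$ is closed under substitution if, for all $h\in\cH$ and $a,b\in A$, the
map obtained from $h$ by predicting $b$ wherever $h$ predicts $a$ is in $\cH$.
\end{definition}

The class of all maps $\cP\to A$ has this property. So does the leading example
of \citet{CL21}, the single threshold classifiers, which predict one label on a
half space and one label on its complement.

\section{Description of Algorithm}
\label{Algorithm}

The algorithm $\tau^K_S$ of \citet{CL21} has one parameter, the scheduled
length $K\ge 1$ of an epoch. Epoch $i$ receives a set of labels
$A_i=\{1,\ldots,\abs{A_i}\}$ with $\abs{A_i}\ge2$, and a target
$y_i:\cP\to A_i$. Initially, $A_1=A$ and $y_1=y$.

\subsection{Within Epoch $i$}

Put $m=\abs{A_i}$, and let $d_1$ be uniform on $\cP$. In period
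$k=1,2,\ldots$, the algorithm picks any $h_k\in\cH_{A_i}$ with the smallest
error rate
\[
\epsilon_k=\Prob_{d_k}\left(h_k(p)\ne y_i(p)\right).
\]
If $\epsilon_k=0$, training ends at once, and we call the epoch
\emph{interrupted}. Otherwise, the algorithm sets
\begin{equation}
\alpha_k=\frac{1}{2(m-1)}\log\frac{(m-1)(1-\epsilon_k)}{\epsilon_k}
\label{eq: alpha}
\end{equation}
and
\begin{equation}
d_{k+1}(p)=\frac{d_k(p)}{Z_k}\times
\begin{cases}
e^{-(m-1)\alpha_k} & \text{if } h_k(p)=y_i(p),\\
e^{\alpha_k} & \text{if } h_k(p)\ne y_i(p),
\end{cases}
\label{eq: update}
\end{equation}
where $Z_k$ makes $d_{k+1}$ a probability distribution. Every $d_k(p)$ is
positive. Under Definition \ref{def: IWL}, $\epsilon_k<1-1/m$, so $\alpha_k>0$.

The score of label $a\in A_i$ at $p$ is
\begin{equation}
\Psi^k_a(p)=\sum_{s=1}^k\alpha_s\left(m\,{\mathbb I}(h_s(p)=a)-1\right).
\label{eq: score}
\end{equation}
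Since $h_s(p)$ equals exactly one of the $m$ labels,
\begin{equation}
\sum_{a\in A_i}\Psi^k_a(p)=0.
\label{eq: zero sum}
\end{equation}
Unless interrupted, the epoch is \emph{completed} in period $K_i$, the first
$k\ge K$ in which every observation has a label with a negative score.

\subsection{Iteration over Epochs}

After a completed epoch, let
\[
B_i(p)=\{a\in A_i\mid \Psi^{K_i}_a(p)<0\},\qquad
N_i=\min_{p\in\cP}\abs{B_i(p)}.
\]
The definition of $K_i$ and \eqref{eq: zero sum} give $1\le N_i<m$. At each
$p$, the algorithm discards the $N_i$ largest elements of $B_i(p)$. Let
$A_{i+1}=\{1,\ldots,m-N_i\}$, and let $\pi^p_i$ be the increasing bijection
from $A_{i+1}$ onto the labels kept at $p$. The new target is defined
by\footnote{\citet{CL21} leave $y_{i+1}(p)$ undefined if $y_i(p)$ has been
discarded. In that case we allow any value in $A_{i+1}$. The case does not
arise in part (2) of Theorem \ref{th: main}.}
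\begin{equation}
\pi^p_i(y_{i+1}(p))=y_i(p).
\label{eq: target}
\end{equation}

The last epoch $I$ is the first which is interrupted or leaves a single label.
The final hypothesis translates the answer back into the original labels:
\[
\tau^K_S(p)=
\begin{cases}
\pi^p_1\circ\cdots\circ\pi^p_I(1) & \text{if epoch $I$ is completed,}\\
\pi^p_1\circ\cdots\circ\pi^p_{I-1}(h_k(p)) &
\text{if it is interrupted in period $k$.}
\end{cases}
\]

\begin{theorem} \label{th: main}
Let $A$ and $\cP$ be finite, and let $\cH$ be iteratively weakly learnable with
edge $\gamma$. The following hold however ties between weak hypotheses are
broken.
\begin{enumerate}
\item For every $K\ge1$, the algorithm stops, and $I\le\abs{A}-1$. If $\cH$ is
closed under substitution, then also $I\le\abs{y(\cP)}$, and hence
$I\le\min(\abs{A},\abs{\cP})$.
\item If $K>4\gamma^{-2}\log\abs{\cP}$, then
\begin{enumerate}
\item $K_i=K$ for every completed epoch $i$;
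\item $\tau^K_S(p)=y(p)$ for every $p\in\cP$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{Proof of main}.
\end{proof}

Part (2) of Theorem 3.1 in \citet{CL21} asserts that, for some
${\underline\rho}>0$ and all large $K$, with probability at least
$1-e^{-{\underline\rho}K}$, statement (a) holds and
$\Prob(\tau^K_S(p)=y(p))\ge 1-e^{-{\underline\rho}K}$. By Theorem
\ref{th: main}, both probabilities equal one, whatever the distribution of the
observations. Their assertion thus holds for every ${\underline\rho}>0$.

\section{Number of Epochs}
\label{Number of Epochs}

Part (1) of Theorem 3.1 in \citet{CL21} states
$I\le\min(\abs{A},\abs{\cP})$ and mentions no closure property. Its proof,
however, improves a threshold classifier by replacing one of its labels, which
is the operation in Definition \ref{def: substitution}. For a general class,
the bound $I\le\abs{\cP}$ does not follow from iterative weak learnability.

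\begin{proposition} \label{pr: example}
Let $\abs{\cP}=3$, $\abs{A}=216$ and $y\equiv 216$, and let $\cH$ consist of
all non-constant maps $\cP\to A$. Then $\cH$ is iteratively weakly learnable,
and for every large $K$, ties can be broken so that $I\ge 4$.
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{Proof of example}.
\end{proof}

The proposition serves only to justify the wording of part (1). The proof of
Theorem \ref{th: main} does not use it.

\section{Conclusion}
\label{Conclusion}

The coefficient $1/(2(m-1))$ in \eqref{eq: alpha} is what makes the bound
\eqref{eq: square} close into a square. For $m=2$, the bound is an equality,
and is the familiar formula $Z=2\sqrt{\epsilon(1-\epsilon)}$ of AdaBoost. In
this sense, the analysis of an epoch with any number of labels costs one use of
Bernoulli's inequality more than the analysis with two.

\appendix

\section{Proof of Theorem \ref{th: main}}
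\label{Proof of main}

\subsection{Bound for $I$}

Since $\abs{A}=\abs{A_1}>\cdots>\abs{A_I}\ge 2$, we have $I\le\abs{A}-1$.

Suppose that $\cH$ is closed under substitution and that $I\ge2$; the case
$I=1$ is trivial. In the first epoch, no $h_k$ takes a value $a\notin y(\cP)$.
Indeed, if $h_k(p)=a$, substituting $y(p)$ for $a$ would remove the mistake at
$p$ and create none. By \eqref{eq: score}, every such $a$ has a negative score
at every observation. Thus $N_1\ge\abs{A}-\abs{y(\cP)}$, and
$I\le 1+(\abs{A_2}-1)\le\abs{y(\cP)}$.

\subsection{Within Epoch}

\begin{lemma} \label{lm: score}
If epoch $i$ runs for $k$ periods without interruption, then
\[
\Psi^k_{y_i(p)}(p)\ge\frac{\gamma^2k}{4}-\log\abs{\cP}
\qquad\forall p\in\cP .
\]
\end{lemma}

\begin{proof}
Fix $s\le k$, and put $u=\sqrt{1-\epsilon_s}$ and $v=\sqrt{\epsilon_s/(m-1)}$.
Definition \ref{def: IWL} gives $u^2\ge 1/m+\gamma$, and hence $v^2\le 1/m$. As
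$u+v\le2$, it follows that $u-v\ge\gamma/2$. By Bernoulli's inequality and
\eqref{eq: alpha},
\[
1+(m-1)(e^{\alpha_s}-1)\le e^{(m-1)\alpha_s}=\frac uv .
\]
Summing \eqref{eq: update} over $p$, we therefore obtain
\begin{align*}
Z_s-1&=u^2\left(\frac vu-1\right)+v^2(m-1)(e^{\alpha_s}-1)\\
&\le (uv-u^2)+(uv-v^2)=-(u-v)^2\le-\frac{\gamma^2}{4}.
\end{align*}
Unroll \eqref{eq: update}, and use $d_{k+1}(p)\le1$:
\[
\exp\left(-\Psi^k_{y_i(p)}(p)\right)
=\abs{\cP}\,d_{k+1}(p)\prod_{s=1}^kZ_s
\le\abs{\cP}\,e^{-\gamma^2k/4}. \qedhere
\]
\end{proof}

\subsection{Across Epochs}

In any period $k>4\gamma^{-2}\log\abs{\cP}$, Lemma \ref{lm: score} gives
$y_i(p)$ a positive score at every $p$, so by \eqref{eq: zero sum} some other
label has a negative score. Hence every epoch ends, which finishes part (1).

If $K>4\gamma^{-2}\log\abs{\cP}$, this applies in period $K$. Every completed
epoch then has $K_i=K$ and keeps $y_i(p)$ at every $p$, so \eqref{eq: target}
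holds throughout. If the last epoch is completed, then $y_{I+1}\equiv1$. If it
is interrupted, then $h_k=y_I$, because $d_k$ is positive. In both cases
\eqref{eq: target} gives $\tau^K_S(p)=y(p)$, which proves part (2). \qed

\section{Proof of Proposition \ref{pr: example}}
\label{Proof of example}

\subsection{Preliminaries}

Let $z:\cP\to B$ with $\abs{B}\ge2$. If $z$ is not constant, it is in $\cH_B$.
If it is, changing it within $B$ at an observation of least weight gives an
element of $\cH_B$ with accuracy at least $2/3$. Thus Definition \ref{def: IWL}
holds with $\gamma=1/6$.

Take $K>144\log3$. By Appendix \ref{Proof of main}, the correct label is always
kept. As each $\pi^p_i$ is increasing, $y_i$ is the constant $\abs{A_i}$. No
epoch is interrupted, and each lasts $K$ periods. The optimal hypotheses in a
period are exactly those which err at a single observation of least weight. We
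always err at the first such observation. The wrong label remains free, and
does not affect $d_k$ or $\alpha_k$ within the epoch.

Consider an epoch with $m\ge3$ labels, and let
$R_k=\max_p d_k(p)/\min_p d_k(p)$. Then
$2\le(1-\epsilon_k)/\epsilon_k\le 2R_k$. Up to normalization,
\eqref{eq: update} multiplies one least weight by
\[
e^{m\alpha_k}
=\left(\frac{(m-1)(1-\epsilon_k)}{\epsilon_k}\right)^{\frac{m}{2(m-1)}}
\in\left[2,(2mR_k)^{3/4}\right]
\]
and leaves the others unchanged. Hence
$R_{k+1}\le\max\left(R_k,(2mR_k)^{3/4}\right)$. Since $R_1=1$, induction gives
$R_k\le(2m)^3$, and so
\[
\log2\le m\alpha_k\le3\log(2m).
\]
Put $S=\sum_{k=1}^K\alpha_k$. Because $m\le216$, these bounds give
$\alpha_k\le S/m$ in every period of every such epoch, once $K$ is large.

\subsection{Choice of Wrong Labels}

Each period has a mistake, so at some observation $p$ the periods with a
mistake have total $\alpha$-weight at least $S/3$. Collect these periods into
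groups in order, closing a group as soon as its weight reaches $S/m$. A closed
group weighs less than $2S/m$, and the remainder weighs less than $S/m$. If $g$
groups are closed, then $S/3<(2g+1)S/m$, so $g+1>m/6$. Also $g\le m-1$, since
the correct label has a positive score at $p$ and thus receives some weight.

We can therefore give each closed group its own wrong label at $p$. By
\eqref{eq: score}, these $g$ labels and the correct one have non-negative
scores at $p$, and are kept. Thus $\abs{A_{i+1}}\ge g+1>\abs{A_i}/6$ whenever
$\abs{A_i}\ge3$. From $\abs{A_1}=216$ we get $\abs{A_2}\ge37$, $\abs{A_3}\ge7$
and $\abs{A_4}\ge2$, so a fourth epoch takes place. \qed

\begin{thebibliography}{9}

\bibitem[Brukhim et al.(2023)]{BDMM23}
\textsc{Brukhim, N., A. Daniely, Y. Mansour, and S. Moran} (2023):
``Multiclass Boosting: Simple and Intuitive Weak Learning Criteria,''
\emph{Advances in Neural Information Processing Systems}, 36.
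arXiv:2307.00642.

\bibitem[Cho and Libgober(2021)]{CL21}
\textsc{Cho, I.-K., and J. Libgober} (2021):
``Iterative Weak Learnability and Multi-Class AdaBoost,'' arXiv:2101.10542.

\bibitem[Collins, Schapire, and Singer(2002)]{CSS02}
\textsc{Collins, M., R.~E. Schapire, and Y. Singer} (2002):
``Logistic Regression, AdaBoost and Bregman Distances,''
\emph{Machine Learning}, 48, 253--285.

\bibitem[Mukherjee and Schapire(2013)]{MS13}
\textsc{Mukherjee, I., and R.~E. Schapire} (2013):
``A Theory of Multiclass Boosting,''
\emph{Journal of Machine Learning Research}, 14, 437--497.

\bibitem[Schapire and Freund(2012)]{SF12}
\textsc{Schapire, R.~E., and Y. Freund} (2012):
\emph{Boosting: Foundations and Algorithms}. MIT Press.

\bibitem[Zhu et al.(2009)]{ZZRH09}
\textsc{Zhu, J., H. Zou, S. Rosset, and T. Hastie} (2009):
``Multi-class AdaBoost,'' \emph{Statistics and Its Interface}, 2, 349--360.

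\end{thebibliography}

\end{document}
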